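\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf 1}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\HS}{\operatorname{HS}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spec}{spec}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title[Worst-case rates for stochastic model reduction]{Worst-case rates for model reduction of linear stochastic dynamics with self-adjoint drift and multiplicative noise}
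\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to constant factors, the worst-case accuracy of reduced models of order $r$ for a class of linear S(P)DEs with multiplicative L\'evy noise. The systems have scalar input, output and noise, a self-adjoint generator with spectrum in $[-\kappa,-1]$, where $1<\kappa\le\infty$, and a noise operator of norm at most $\nu\in(0,\sqrt2)$. Any mean-square stable system of the same linear form may serve as a reduced model. The trace norm of the Hankel error, on which the error bound of Becker, Hartmann, Redmann and Richter rests, has optimal order $r^{1-1/p}$. The output error has optimal order $r^{1/2-1/p}$, and the excess linear quadratic cost of a control generated by such a model has optimal order $r^{1-2/p}$. The exponent $p=p(\kappa,\nu)\in(0,1)$ is given by a variational formula. Galerkin projections attain all three rates. For $\kappa=\infty$, balanced truncation misses the optimal output rate by a power of $r$.
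\end{abstract}

\maketitle

\section{Introduction}

We study the accuracy that model order reduction (MOR) can reach for linear stochastic systems with multiplicative noise. Becker, Hartmann, Redmann and Richter \cite{BHRR}, building on \cite{BH19}, bound the output error of a reduced model by the trace norm of the difference $\Delta(H)$ of two Hankel operators, and they apply this bound to optimal control. The bound is evaluated once a reduced model has been found. It does not say how small the trace norm can be made with $r$ states, or how much is lost in passing from the output error to the trace norm. We answer both questions in the worst case over systems with self-adjoint drift.

Let $(M_t)_{t\ge0}$ be a real L\'evy process with $\E M_1=0$ and $\E M_1^2=1$. On a real separable Hilbert space $X$ we consider systems $\Sigma=(A,N,b,\xi,c)$ of the form
\begin{equation}\label{eq:system}
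\mathrm dZ_t=AZ_t\dd t+bu_t\dd t+NZ_{t-}\dd M_t,\qquad Z_0=v\xi,\qquad Y_t=\langle c,Z_t\rangle .
\end{equation}
Here $b,\xi,c\in X$, $v\in\RR$, and $u$ is a real, adapted, square-integrable control. We write $Y=vY^0+\mathbb Lu$ and call $Y^0$ the \emph{free output}. Throughout, we fix
\[
1<\kappa\le\infty,\qquad 0<\nu<\sqrt2,\qquad \Lambda:=[1,\kappa]\cap\RR,\qquad \rho:=\nu^2/2 .
\]

\begin{ass}[The class $\mathcal S$]\label{ass:S}
The operator $A$ is self-adjoint with $\spec(-A)\subset\Lambda$. Moreover, $\|N\|\le\nu$ and $\|b\|,\|\xi\|,\|c\|\le1$.
\end{ass}

The condition $\nu<\sqrt2$ is exactly what makes every member of $\mathcal S$ exponentially stable in mean square, as required in \cite[Assumption 2]{BHRR}. As reduced models we admit the class $\mathcal R_r$ of \emph{all} mean-square exponentially stable systems \eqref{eq:system} of dimension at most $r$ that are driven by $M$. Their coefficients are subject to no symmetry or size condition. We prove that, for an exponent $p=p(\kappa,\nu)\in(0,1)$,
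\begin{subequations}\label{eq:main}
\begin{align}
\sup_{\Sigma\in\mathcal S}\ \inf_{\wt\Sigma\in\mathcal R_r}\ \|\Delta(H)\|_{\TC}&\asymp r^{1-1/p},\\
\sup_{\Sigma\in\mathcal S}\ \inf_{\wt\Sigma\in\mathcal R_r}\ \sup_{|v|+\|u\|\le1}\|\Delta(Y)\|_{L^2(\Omega\times(0,\infty))}&\asymp r^{1/2-1/p},
\end{align}
\end{subequations}
with constants that depend on $\kappa$ and $\nu$ only. The exponent is the solution of
\begin{equation}\label{eq:p}
\nu^{2p}\,\sup_\mu\,\tr\big(\Gamma_\mu^{\,p}\big)=1 .
\end{equation}
Here $\mu$ ranges over the probability measures on $\Lambda$, and $\Gamma_\mu$ is the operator on $L^2(0,\infty)$ with kernel $\int e^{-\lambda(s+t)}\dd\mu(\lambda)$.

Hence the best worst-case rate that \cite[Theorem 3]{BHRR} can certify can be improved by a factor $\sqrt r$, and by no more. Both rates are algebraic, however weak the noise. For $\kappa=\infty$, for instance,
\[
\frac1p\sim\frac{\log(1/\nu)}{\log\log(1/\nu)}\quad(\nu\to0),\qquad\qquad
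\frac1p-1\sim\frac{\log9}{|\log(1-\rho)|}\quad(\rho\to1).
\]

\subsection{Optimal control}
Take $v=1$, and let $u_*$ minimize
\begin{equation}\label{eq:J}
J(u):=\E\int_0^\infty\big(Y_t^2+u_t^2\big)\dd t .
\end{equation}
In \cite[Section 5.1.2]{BHRR} it is proposed to approximate $u_*$ by the free output of a small linear system. If $\mathcal Y_r$ denotes the set of free outputs of systems in $\mathcal R_r$, the limit of this approach is
\begin{equation}\label{eq:maincontrol}
\sup_{\Sigma\in\mathcal S}\ \inf_{u\in\mathcal Y_r}\ \big(J(u)-J(u_*)\big)\asymp r^{1-2/p}.
\end{equation}
The lower bound concerns controls that are simulated by a small model. It does not apply to controllers that measure the state or output of the full system.

\subsection{Model order reduction}

\subsubsection{Deterministic systems}
For $N=0$ and analytic semigroups, Hankel singular values decay faster than every power \cite{O10}. The same then holds for Ornstein--Uhlenbeck processes with such a drift and finitely many noise sources. The power laws \eqref{eq:main} are thus an effect of multiplicative noise.

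\subsubsection{Stochastic setting}
Error bounds in terms of neglected Hankel singular values or Gramian eigenvalues are available for balanced truncation (BT) \cite{BR15,BDR17} and for Galerkin projection \cite{RP22}. The decay of the Gramians has been studied through generalized Lyapunov equations. Benner and Breiten \cite{BB13} treat $N$ of low rank. Jarlebring, Mele, Palitta and Ringh \cite[Theorem 2.4]{JMPR18} bound the rank needed to approximate a truncated Neumann series. Kressner and Uschmajew \cite[Theorem 2]{KU16} obtain algebraic decay for positive definite operator equations, with an exponent that tends to zero as the condition number grows.

These results are upper bounds. We are not aware of an earlier determination of the exponent, or of matching lower bounds against all reduced models. We find that the $r$-th eigenvalue of either Gramian has worst-case order exactly $r^{-1/p}$, also for unbounded $A$. We also show, for $\kappa=\infty$, that the output error of BT with the Gramians of \cite{BHRR} can be as large as a constant times $r^{-1/(2p)}$.

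\subsubsection{Origin of the methods}
The optimality condition for \eqref{eq:p} is of the type known from Kiefer's equivalence theory in optimal design \cite{K74}. It provides one basis of iterated stochastic integrals that suits all systems in $\mathcal S$. The upper bounds combine this basis with the exactness property of rational Krylov spaces \cite{G13}, with poles clustered as in \cite{N64}, and with Rotfel'd's trace inequality \cite{R67}. Projecting onto a sum of reachable and observable directions is an idea of Penzl \cite{P06}. The examples for the lower bounds are weighted versions of the palindromes in Nisan's rank argument \cite{N91}, with words selected by a Tunstall stopping rule \cite{T67}. The example for BT adds a fast state, as in \cite[Example I.3]{BDR17}. We make no claim about the cost of computing our Galerkin spaces.

\subsection{Outline}
Section \ref{sec:nutshell} introduces the exponent and the basis. The upper and lower bounds in \eqref{eq:main} are proved in Sections \ref{sec:upper} and \ref{sec:lower}, and \eqref{eq:maincontrol} is proved in Section \ref{sec:control}. Section \ref{sec:examples} treats the size of $p$, a fixed generator, and weaker norms.

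\subsection{Further notation}
The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants that depend on $\kappa$ and $\nu$ only. A tilde marks the reduced model, and $\Delta(\cdot)$ is a full quantity minus its reduced counterpart. We write $\|\cdot\|_{\TC}$ and $\|\cdot\|_{\HS}$ for the trace and Hilbert--Schmidt norms, $\sigma_k(\cdot)$ for the $k$-th singular value, and $x\otimes x$ for $\langle x,\cdot\rangle x$. Operator integrals are understood weakly.

Processes are taken in their predictable versions, with norm $\|g\|^2=\E\int_0^\infty\|g_t\|^2\dd t$. For an $X$-valued process, $\cov(g):=\E\int_0^\infty g_t\otimes g_t\dd t$, so that $\langle y,\cov(g)y\rangle=\|\langle y,g\rangle\|^2$. Finally, $T_t:=e^{tA}$, $e_\lambda(t):=e^{-\lambda t}$, and $\phi:=\sqrt2\,e_1$, which is a unit vector in $L^2(0,\infty)$.

\section{The critical exponent in a nutshell}\label{sec:nutshell}

Let $\Phi_tx$ be the mild solution of \eqref{eq:system} with $u=0$ and initial state $x$. Following \cite[Section 4]{BHRR}, the observability and reachability maps are
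\[
Wx:=\langle c,\Phi x\rangle,\qquad R(f,v):=\E\int_0^\infty f_t\,\Phi_tb\dd t+v\xi ,
\]
where $f\in L^2(\Omega\times(0,\infty))$. The Hankel operator is $H:=WR$. The Gramians are $\mathscr O:=W^*W$ and $\mathscr P:=RR^*=\cov(\Phi b)+\xi\otimes\xi$. A system in $\mathcal R_r$ has a Hankel operator of rank at most $r$.

\subsection{An extremal problem}
For $z>0$ and distinct $z_1,\dots,z_l>0$, Cauchy's determinant gives the classical identity
\begin{equation}\label{eq:cauchy}
\operatorname{dist}_{L^2(0,\infty)}\big(e_z,\operatorname{span}\{e_{z_1},\dots,e_{z_l}\}\big)^2=\frac1{2z}\prod_{i=1}^l\Big(\frac{z-z_i}{z+z_i}\Big)^2 .
\end{equation}

\begin{lemm}\label{lem:rational}
For every $n\ge1$ there are a set $S_n\subset[0,\infty)$ of $n^2$ points and functions $a_{n,s}\in L^2(0,\infty)$ such that
\begin{equation}\label{eq:rational}
e^{t/2}e^{-\lambda t}=\sum_{s\in S_n}\frac{a_{n,s}(t)}{s+\lambda}+\eta_n(t,\lambda),\qquad \sup_{\lambda\ge1}\int_0^\infty\eta_n(t,\lambda)^2\dd t\le2^{-n}.
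\end{equation}
Under Assumption \ref{ass:S}, it follows for all $x\in X$ that
\begin{equation}\label{eq:beta}
\sigma_k\Big(\int_0^\infty e^t\,T_tx\otimes T_tx\dd t\Big)\le\beta_k\|x\|^2,\qquad \beta_k:=2^{-\lfloor\sqrt{k-1}\rfloor}.
\end{equation}
\end{lemm}

\begin{proof}
Choose $n$ distinct points $z_i$ in each interval $[2^{j-1},2^j)$, $0\le j<n$, and let $z=\lambda-\frac12$. If $z<2^{n-1}$, then $n$ of the factors in \eqref{eq:cauchy} are at most $1/9$. Otherwise $1/(2z)\le2^{-n}$. So the squared distance is at most $2^{-n}$. The orthogonal projection of $e_z$ is a combination of fixed functions with coefficients $\langle e_z,e_{z_i}\rangle=1/(\lambda+z_i-\frac12)$, which proves \eqref{eq:rational}.

By the spectral theorem, the compression of the operator in \eqref{eq:beta} to the orthogonal complement of the vectors $(s-A)^{-1}x$, $s\in S_n$, has trace at most $2^{-n}\|x\|^2$. The operator itself has trace at most $\|x\|^2$. The min-max principle gives \eqref{eq:beta}.
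\end{proof}

The operator $\Gamma_\mu=\int e_\lambda\otimes e_\lambda\dd\mu(\lambda)$ has the same nonzero eigenvalues as $\int_0^\infty T_t\one\otimes T_t\one\dd t$, where $A$ is multiplication by $-\lambda$ on $L^2(\mu)$ and $\one$ is the constant function. Hence
\begin{equation}\label{eq:Gamma}
\sigma_k(\Gamma_\mu)\le\beta_k,\qquad \nu^2\tr\Gamma_\mu=\rho\int\lambda^{-1}\dd\mu\le\rho .
\end{equation}
Put $\Theta(q):=\sup_\mu\tr\Gamma_\mu^{\,q}$ for $q>0$. By \eqref{eq:Gamma}, the function $\nu^{2q}\Theta(q)$ is finite and strictly decreasing, and it equals $\rho$ at $q=1$. As a supremum of convex functions it is convex, hence continuous. It tends to infinity as $q\to0$, because the rank of $\Gamma_\mu$ can be arbitrarily large.

\begin{defi}[Critical exponent]
The exponent $p=p(\kappa,\nu)\in(0,1)$ is the unique solution of $\nu^{2p}\Theta(p)=1$.
\end{defi}

\begin{prop}[Extremal basis]\label{prop:basis}
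There are a probability measure $\mu_*$ on $\Lambda$ and an orthonormal basis $(f_k)_{k\ge1}$ of $L^2(0,\infty)$ such that
\[
\nu^2\Gamma_{\mu_*}f_k=m_kf_k,\qquad \rho\ge m_1\ge m_2\ge\dots>0,\qquad \sum_km_k^p=1,
\]
and such that the Laplace transforms $\widehat f_k(\lambda):=\langle f_k,e_\lambda\rangle$ satisfy
\begin{equation}\label{eq:KKT}
\nu^2\sum_km_k^{p-1}\widehat f_k(\lambda)^2\le1\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
\end{prop}

\begin{proof}
If $\kappa=\infty$, compactify $\Lambda$ and set $e_\infty=0$. The map $\lambda\mapsto e_\lambda\otimes e_\lambda$ is norm continuous on a compact space. Thus $\Gamma_\mu$ depends continuously, in norm, on $\mu$ in the weak topology. By \eqref{eq:Gamma} and dominated convergence, $\tr\Gamma_\mu^{\,p}$ is continuous and has a maximizer $\mu_*$. This measure has no mass at infinity, since removing that mass and renormalizing would increase the trace.

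Let $\Gamma:=\nu^2\Gamma_{\mu_*}$ and $g:=\nu e_\lambda$. Comparison with $(\mu_*+s\delta_\lambda)/(1+s)$ gives $\tr(\Gamma+s\,g\otimes g)^p\le(1+s)^p$ for $s>0$. With $C_p=p\sin(\pi p)/\pi$ we have
\[
x^p=C_p\int_0^\infty\log(1+x/\tau)\,\tau^{p-1}\dd\tau,\qquad px^{p-1}=C_p\int_0^\infty\frac{\tau^{p-1}}{x+\tau}\dd\tau .
\]
The first identity and the determinant formula for a rank-one perturbation yield
\[
C_p\int_0^\infty\log\big(1+s\langle g,(\Gamma+\tau)^{-1}g\rangle\big)\tau^{p-1}\dd\tau\le(1+s)^p-1 .
\]
Divide by $s$ and let $s\to0$. By Fatou's lemma, $C_p\int_0^\infty\langle g,(\Gamma+\tau)^{-1}g\rangle\tau^{p-1}\dd\tau\le p$. This forces $g\perp\ker\Gamma$, and the second identity turns it into \eqref{eq:KKT}. The functions $e_\lambda$, $\lambda\in\Lambda$, span a dense subspace by uniqueness of the Laplace transform. Hence $\ker\Gamma=\{0\}$.
\end{proof}

\subsection{Iterated integrals and words}
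For a deterministic kernel $D$, write $(D\star g)_t:=\int_0^tD_{t-s}g_s\dd M_s$. It\^o's isometry gives
\begin{equation}\label{eq:ito}
\|D\star g\|^2=\int_0^\infty\tr\big(D_t\cov(g)D_t^*\big)\dd t\le\Big\|\int_0^\infty D_t^*D_t\dd t\Big\|\,\|g\|^2
\end{equation}
and, for scalar kernels and processes,
\begin{equation}\label{eq:isometry}
\langle f\star\zeta,f'\star\zeta'\rangle=\langle f,f'\rangle\langle\zeta,\zeta'\rangle .
\end{equation}
For a list of functions in $L^2(0,\infty)$, define
\[
F(\varphi_0):=\varphi_0,\qquad F(\varphi_0,\dots,\varphi_j):=\varphi_j\star F(\varphi_0,\dots,\varphi_{j-1}).
\]
The last entry may be vector valued. By \eqref{eq:isometry}, and because stochastic integrals have mean zero, lists of different lengths give orthogonal processes. For lists of equal length, the inner product is $\prod_i\langle\varphi_i,\varphi_i'\rangle$.

Let $T[\varphi]:=\int_0^\infty\varphi(t)T_t\dd t$. For every mean-square exponentially stable system, the mild equation $\Phi x=Tx+T\star N\Phi x$ and It\^o's isometry give, by induction on $j$,
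\begin{equation}\label{eq:product}
\E\int_0^\infty F(\varphi_0,\dots,\varphi_j)_t\,\Phi_tx\dd t=T[\varphi_j]N\cdots T[\varphi_1]NT[\varphi_0]x .
\end{equation}

A \emph{word} is a finite, possibly empty, sequence $w=k_1\cdots k_j$ of positive integers. Its length is $|w|=j$, its reversal is $\bar w$, and its \emph{weight} is $m_w:=m_{k_1}\cdots m_{k_j}$. Inside $F$, the symbol $f_w$ stands for the list $f_{k_1},\dots,f_{k_j}$.

We use Kraft's inequality in the following form. If $a\ge0$ satisfies $\sum_ka(wk)\le a(w)$ for all $w$, then the sum of $a$ over a prefix-free set is at most $a(\emptyset)$. Define
\[
\mathcal W_n:=\{w:\rho^{n+1}<m_w\le\rho^n\},\qquad n\ge0 .
\]
Since $m_k\le\rho$, no word in $\mathcal W_n$ is a proper prefix or a proper suffix of another. Kraft's inequality for $a(w)=m_w^p$ therefore gives
\begin{equation}\label{eq:count}
\#\mathcal W_n\le\rho^{-(n+1)p}.
\end{equation}

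\section{Galerkin approximation}\label{sec:upper}

In this section $\Sigma\in\mathcal S$. By \eqref{eq:ito}, the map $g\mapsto T\star Ng$ has norm at most $\sqrt\rho$. Thus $Z=g+T\star NZ$ has a unique solution $Z=\mathbb Ug$, and $\|\mathbb U\|\le(1-\sqrt\rho)^{-1}$.

A \emph{response to $x\in X$} is a process $\mathbb U(Tx*\alpha)$, where $*$ is convolution in time and $\alpha$ is either $\delta_0$ or a control of norm at most one. In the first case $x$ is the initial state, and in the second it is the input vector. In both cases Young's inequality shows, for deterministic $h$, that
\begin{equation}\label{eq:young}
\|h*\alpha\|^2\le\int_0^\infty e^t\|h_t\|^2\dd t .
\end{equation}

We measure positive trace-class operators by
\[
\Psi(K):=\tr\psi(K),\qquad\psi(x):=\min\{x,x^{p/2}\}.
\]
The function $\psi$ is increasing and concave, so $\Psi$ is monotone. The operator $\sum_iz_i\otimes z_i$ has the same nonzero eigenvalues as the Gram matrix of the $z_i$. Jensen's inequality on the diagonal of that matrix gives
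\begin{equation}\label{eq:rotfeld}
\Psi\Big(\sum_iz_i\otimes z_i\Big)\le\sum_i\psi(\|z_i\|^2).
\end{equation}
In particular, $\Psi$ is countably subadditive and $\Psi(NKN^*)\le2\Psi(K)$.

\begin{lemm}[Dominating operators]\label{lem:dom}
For every $x\in X$ there is an operator $K(x)\ge x\otimes x$ with $\Psi(K(x))\lesssim\|x\|^{2p}$ such that
\begin{enumerate}
\item[(a)] $\|\langle x,\mathbb Ug\rangle\|\le\|K(x)^{1/2}g\|$ for every square-integrable adapted $g$;
\item[(b)] $\cov(Z)+\cov(NZ)\le K(x)$ for every response $Z$ to $x$.
\end{enumerate}
\end{lemm}

\begin{proof}
We may assume $x\ne0$. Let $G_k:=T[f_k]=\widehat f_k(-A)$. For $w=k_1\cdots k_j$ put
\[
U_w:=G_{k_j}N\cdots G_{k_1}N,\qquad \mathbb S_wg:=f_{k_j}\star(\cdots\star(f_{k_1}\star g)).
\]
Since $T\star g=\sum_kf_k\star G_kg$, the Neumann series reads
\begin{equation}\label{eq:neumann}
\mathbb Ug=\sum_w\mathbb S_wU_wg .
\end{equation}
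The terms with $|w|=j$ are orthogonal, and their squared norms add up to at most $\rho^j\|g\|^2$. So the series converges unconditionally and may be grouped by the sets $\mathcal W_n$. As $\mathcal W_n$ is suffix-free, \eqref{eq:isometry} shows that the $\mathbb S_w$, $w\in\mathcal W_n$, are isometries with orthogonal ranges.

By \eqref{eq:KKT} and the spectral theorem, $\nu^2\sum_km_k^{p-1}\|G_ky\|^2\le\|y\|^2$ for all $y$. Thus Kraft's inequality applies to $m_w^{p-1}\|U_wx\|^2$. With suffixes in place of prefixes, it also applies to $m_w^{p-1}\|U_w^*x\|^2$. Consequently
\begin{equation}\label{eq:kraft}
\sum_{w\in\mathcal W_n}\|U_wx\|^2\le\rho^{n(1-p)}\|x\|^2,\qquad\sum_{w\in\mathcal W_n}\|U_w^*x\|^2\le\rho^{n(1-p)}\|x\|^2 .
\end{equation}
Define $n_0\in\RR$ by $\rho^{n_0}\|x\|^2=1$ and let $\gamma_n:=1+(n-n_0)^2$. Then $\sum_n\gamma_n^{-1}\le5$. Set
\[
K_0(x):=5\sum_{n\ge0}\gamma_n\sum_{w\in\mathcal W_n}\big(U_wx\otimes U_wx+U_w^*x\otimes U_w^*x\big)\ \ge\ x\otimes x .
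\]
In \eqref{eq:neumann} we use Cauchy--Schwarz in $n$ and orthogonality within each $\mathcal W_n$. For $y\in X$ and scalar processes $\zeta$, this gives
\begin{equation}\label{eq:K0}
\|\langle x,\mathbb Ug\rangle\|\le\|K_0(x)^{1/2}g\|,\qquad\|\langle y,\mathbb U(\zeta x)\rangle\|^2\le\|\zeta\|^2\langle y,K_0(x)y\rangle .
\end{equation}
By \eqref{eq:rotfeld}, concavity of $\psi$, \eqref{eq:count} and \eqref{eq:kraft},
\begin{align*}
\Psi(K_0(x))&\le2\sum_{n\ge0}\rho^{-(n+1)p}\,\psi(5\gamma_n\rho^{n-n_0})\\
&\lesssim\|x\|^{2p}\Big(\sum_{n\ge n_0}\gamma_n\rho^{(n-n_0)(1-p)}+\sum_{n<n_0}\gamma_n\rho^{(n_0-n)p/2}\Big)\lesssim\|x\|^{2p}.
\end{align*}

It remains to treat responses. Let $x_k$ be orthonormal eigenvectors for the nonzero eigenvalues of the operator in \eqref{eq:beta}, in decreasing order, and put $y_k:=k\sqrt{2\beta_k}\,\|x\|x_k$. By \eqref{eq:young}, we can write $Tx*\alpha=\sum_k\zeta_ky_k$ with $\|\zeta_k\|^2\le1/(2k^2)$. These numbers have sum less than one. So \eqref{eq:K0} and Cauchy--Schwarz give
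\[
\cov(Z)\le K_1:=\sum_kK_0(y_k),\qquad\Psi(K_1)\lesssim\|x\|^{2p}\sum_k(k^2\beta_k)^p\lesssim\|x\|^{2p}.
\]
The operator $K(x):=K_0(x)+K_1+NK_1N^*$ has the required properties.
\end{proof}

\subsection{Error bounds}
Let $V\subset D(A)$ be finite dimensional, with orthogonal projection $\Pi$. The \emph{Galerkin model} on $V$ is $(\Pi A|_V,\Pi N|_V,\Pi b,\Pi\xi,\Pi c)$. It belongs to $\mathcal S$, so it is stable. Both $\wt T_t:=e^{t\wt A}\Pi$ and $D_t:=T_t-\wt T_t$ are self-adjoint operators on $X$. We write $\wt\Phi x$ for the uncontrolled Galerkin solution that starts at $\Pi x$.

\begin{lemm}\label{lem:krylov}
Let $K\ge0$ be of trace class. There is a subspace $V_0\subset D(A)$ with $\dim V_0\lesssim\Psi(K)$ such that, whenever $V\supset V_0$, the operator
\[
\Xi:=\int_0^\infty e^tD_t(K+K^2)D_t\dd t
\]
satisfies $\|\Xi\|\le16$ and $\tr\Xi\le8\Psi(K)$.
\end{lemm}

\begin{proof}
Let $E_0$ be the spectral projection of $K$ for $[0,1)$, and $E_n$ the one for $[2^{n-1},2^n)$, $n\ge1$. Let $V_0$ be spanned by the vectors $(s-A)^{-1}x$ with $n\ge1$, $s\in S_{3n}$ and $x\in E_nX$. Then $\dim V_0\le\sum_{n\ge1}9n^2\rank E_n\lesssim\Psi(K)$.

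For such $s$ and $x$, the vector $z=(s-A)^{-1}x$ lies in $V$ and satisfies $(s-\wt A)z=\Pi x$. The rational parts of \eqref{eq:rational} therefore cancel in $D_tE_n$:
\[
e^{t/2}D_tE_n=D^{(n)}_tE_n,\qquad D_t^{(n)}:=\eta_{3n}(t,-A)-\eta_{3n}(t,-\wt A)\Pi .
\]
The operators $D_t^{(n)}$ are self-adjoint, and $\int_0^\infty\|D_t^{(n)}y\|^2\dd t\le4\cdot8^{-n}\|y\|^2$ for all $y\in X$. Hence $\int_0^\infty e^tD_tE_nD_t\dd t$ has norm at most $4\cdot8^{-n}$ and trace at most $4\cdot8^{-n}\rank E_n$.

Similarly, $\int_0^\infty e^tD_t^2\dd t\le4$ shows that $\int_0^\infty e^tD_tKE_0D_t\dd t$ has norm at most $4$ and trace at most $4\tr(KE_0)$. The claim follows from $K+K^2\le2KE_0+2\sum_{n\ge1}4^nE_n$.
\end{proof}

\begin{prop}[Simultaneous approximation]\label{prop:sim}
Let $x_1,\dots,x_l\in X$ and $\mathfrak s:=\sum_i\|x_i\|^{2p}$. There is a subspace $V_0\subset D(A)$ with $\dim V_0\lesssim\mathfrak s$ and the following property. Let $V\supset V_0$, let $Z_i$ be any response to $x_i$, and let $\wt Z_i$ be the Galerkin response to $\Pi x_i$ with the same $\alpha_i$. Then
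\[
\sum_i\|\Delta(Z_i)\|^2+\sum_{i,j}\|\langle x_j,\Delta(Z_i)\rangle\|^2\lesssim\mathfrak s .
\]
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:krylov} to $K:=\sum_iK(x_i)$, for which $\Psi(K)\lesssim\mathfrak s$. Put $d_i:=Dx_i*\alpha_i+D\star NZ_i$. For $S=\operatorname{id}$ and for $S=K^{1/2}$, we obtain from \eqref{eq:young}, \eqref{eq:ito} and Lemma \ref{lem:dom} that
\begin{equation}\label{eq:defect}
\sum_i\|Sd_i\|^2\le4\int_0^\infty e^t\tr(SD_tKD_tS)\dd t\le4\tr\Xi\lesssim\mathfrak s .
\end{equation}
For the second choice of $S$ we used $\tr(KD_tKD_t)\le\tr(D_tK^2D_t)$.

Subtracting the mild equations gives $\Delta(Z_i)=d_i+\wt T\star N\Delta(Z_i)$. Thus $\|\Delta(Z_i)\|\le(1-\sqrt\rho)^{-1}\|d_i\|$, which bounds the first sum. The same equation can be written as
\[
\Delta(Z_i)=\mathbb U\big(d_i-D\star N\Delta(Z_i)\big).
\]
Lemma \ref{lem:dom}(a) and \eqref{eq:ito} now yield
\[
\sum_j\|\langle x_j,\Delta(Z_i)\rangle\|^2\le\big\|K^{1/2}\big(d_i-D\star N\Delta(Z_i)\big)\big\|^2\le2\|K^{1/2}d_i\|^2+2\nu^2\|\Xi\|\,\|\Delta(Z_i)\|^2 .
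\]
Sum over $i$ and use \eqref{eq:defect} together with the bound on the first sum.
\end{proof}

\begin{theo}[Upper bounds]\label{theo:upper}
Let $\Sigma\in\mathcal S$ and $r\ge1$. Then $\sigma_r(\mathscr P),\sigma_r(\mathscr O),\sigma_r(H)\lesssim r^{-1/p}$. Moreover, there is a Galerkin model of order at most $r$ such that
\[
\|\Delta(H)\|_{\TC}\lesssim r^{1-1/p}\qquad\text{and}\qquad\|\Delta(Y)\|\lesssim r^{1/2-1/p}\big(|v|+\|u\|\big)
\]
for all $v\in\RR$ and all adapted square-integrable controls $u$.
\end{theo}

\begin{proof}
\emph{Duality and singular values.} Let $\Phi'$ be the flow with $N^*$ in place of $N$. By \eqref{eq:neumann}, we have the orthogonal expansion
\[
\Phi x=\sum_{j\ge0}\ \sum_{k_0,\dots,k_j}F(f_{k_0},\dots,f_{k_j})\,G_{k_j}N\cdots NG_{k_0}x .
\]
The same holds for $\wt\Phi$ with $\wt T[f_k]$ in place of $G_k$. Both $G_k$ and $\wt T[f_k]$ are self-adjoint. Reversing the indices in Parseval's identity therefore gives $\mathscr O=\cov(\Phi'c)$ and
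\begin{equation}\label{eq:dual}
\|\langle y,\Delta(\Phi)x\rangle\|=\|\langle x,\Delta(\Phi')y\rangle\|\qquad(x,y\in X).
\end{equation}

Let $P:=\cov(\Phi b)$. Lemma \ref{lem:dom}(b), applied to $\tau b$, gives $\Psi(\tau^2P)\lesssim\tau^{2p}$ for all $\tau>0$. If $\sigma_k(P)>0$, the choice $\tau^2=1/\sigma_k(P)$ gives $k\lesssim\sigma_k(P)^{-p}$. The same argument applies to $\mathscr O$. The bounds for $\mathscr P$ and $H$ follow, because $\mathscr P-P$ has rank at most one and $\sigma_{2k-1}(H)^2\le\sigma_k(\mathscr O)\sigma_k(\mathscr P)$.

\emph{The Galerkin space.} Fix an integer $s\ge1$ and put $\tau:=s^{1/(2p)}$. Let $y_k$ be orthonormal eigenvectors for the nonzero eigenvalues of $\mathscr O$, in decreasing order. Apply Proposition \ref{prop:sim} to the vectors
\[
\tau b,\qquad\tau\xi,\qquad\tau c,\qquad(s/k)^{\frac1{2p}-\frac14}\,y_k\quad(k\le s),
\]
for which $\mathfrak s\le3s+\sum_{k\le s}(s/k)^{1-p/2}\lesssim s$. Apply it again with $N^*$ in place of $N$ and with the eigenvectors of $P$ in place of the $y_k$. Let $V$ be the sum of the two spaces. Then $\dim V\le C_0s$ for a constant $C_0=C_0(\kappa,\nu)$.

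\emph{The output.} Pair $\tau c$ with the responses to $\tau\xi$ and $\tau b$. This gives $\tau^2\|\Delta(Y)\|\lesssim\sqrt s\,(|v|+\|u\|)$, which is the output bound with $s$ in place of $r$.

\emph{The trace norm.} The part of $\Delta(H)$ that acts on $v$ has rank at most one and norm $\|\Delta(Y^0)\|$, so it has already been estimated. With $R_0:=R(\cdot,0)$, the other part is
\begin{equation}\label{eq:split}
W\Delta(R_0)+\Delta(W)R_0-\Delta(W)\Delta(R_0).
\end{equation}
Let $a_k:=\|\Delta(R_0)^*y_k\|=\|\langle y_k,\Delta(\Phi)b\rangle\|$. Proposition \ref{prop:sim} gives
\[
\sum_ka_k^2\le\|\Delta(R_0)\|_{\HS}^2=\|\Delta(\Phi)b\|^2\lesssim s^{1-1/p},\qquad\sum_{k\le s}(s/k)^{\frac1p-\frac12}a_k^2\lesssim s^{1-1/p}.
\]
Since $\|Wy_k\|\lesssim k^{-1/(2p)}$, Cauchy--Schwarz shows that
\[
\|W\Delta(R_0)\|_{\TC}\le\sum_k\|Wy_k\|\,a_k\lesssim\Big(s^{\frac12-\frac1p}\sum_{k\le s}k^{-\frac12}+\sum_{k>s}k^{-\frac1p}\Big)^{1/2}s^{\frac12-\frac1{2p}}\lesssim s^{1-1/p}.
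\]
By \eqref{eq:dual}, the second application of the proposition gives in the same way $\|\Delta(W)R_0\|_{\TC}\lesssim s^{1-1/p}$ and $\|\Delta(W)\|_{\HS}^2\lesssim s^{1-1/p}$. The trace norm of the last term in \eqref{eq:split} is at most the product of the two Hilbert--Schmidt norms.

If $r\ge C_0$, take $s=\lfloor r/C_0\rfloor$. For smaller $r$ take $V=\{0\}$, since $\|H\|_{\TC}$, $\|Y^0\|$ and $\|\mathbb L\|$ are bounded on $\mathcal S$.
\end{proof}

\section{Systems that resist reduction}\label{sec:lower}

A \emph{code} is a nonempty prefix-free set of nonempty words. To each code we attach a system whose state records a code word as the noise acts, and then reads it out in reverse. A reduced model has to distinguish most of these words at the turning point. We first need codes with many words of large weight.

\begin{lemm}\label{lem:code}
For each $r\ge1$ there is a code $\mathcal C_r$ of $2r$ words of weight $\gtrsim r^{-1/p}$, all of which begin with the letter $2$ and have length at least two.
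\end{lemm}

\begin{proof}
Let $\varepsilon:=(4r)^{-1/p}$. Draw letters independently with probabilities $m_k^p$, and stop as soon as the weight is at most $\varepsilon$. The possible outcomes form a code, and an outcome $w$ has probability $m_w^p\le\varepsilon^p$. For $0<\delta<1$, the probability of ending with weight below $\delta\varepsilon$ is at most
\[
\sum_{w:\,m_w>\varepsilon}\ \sum_{k:\,m_{wk}<\delta\varepsilon}m_{wk}^p\le(\delta\varepsilon)^{p/2}\sum_km_k^{p/2}\sum_{w:\,m_w>\varepsilon}m_w^{p/2}\lesssim\delta^{p/2},
\]
by \eqref{eq:Gamma} and \eqref{eq:count}. Fix $\delta=\delta(\kappa,\nu)$ so that this probability is at most $1/2$. Then at least $\varepsilon^{-p}/2=2r$ outcomes have weight at least $\delta\varepsilon$. Choose $2r$ of them and put the letter $2$ in front of each.
\end{proof}

Let $A_*$ be multiplication by $-\lambda$ on $L^2(\mu_*)$, and let $\chi_k:=\nu m_k^{-1/2}\widehat f_k\in L^2(\mu_*)$. The eigenvalue equation in Proposition \ref{prop:basis} gives
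\begin{equation}\label{eq:chi}
\langle\chi_k,\chi_l\rangle=\delta_{kl},\qquad\nu\langle\chi_k,e^{tA_*}\one\rangle=m_k^{1/2}f_k(t).
\end{equation}

\begin{defi}[Tree system]
Let $\mathcal C$ be a code, let $\mathcal T$ be the set of proper prefixes of its words, and choose rates $\ell_w\in\Lambda$ for $w\in\mathcal C$. The state space is the orthogonal sum of \emph{blocks}
\[
X:=\bigoplus_{w\in\mathcal T}(X_w^+\oplus X_w^-)\ \oplus\ \bigoplus_{w\in\mathcal C}\RR z_w\ \oplus\ \RR c ,
\]
where $z_w$ and $c$ are unit vectors. Each $X_w^\pm$ is a copy of $L^2(\mu_*)$, with copies $\one_w^\pm$ and $\chi_{w,k}^\pm$ of $\one$ and $\chi_k$. For $w\in\mathcal C$ put $\one_w^\pm:=z_w$. The generator is $A_*$ on each $X_w^\pm$, while $Az_w=-\ell_wz_w$ and $Ac=-c$. The noise operator is given by
\[
N\chi^+_{w,k}=\nu\one^+_{wk},\qquad N\one^-_{wk}=\nu\chi^-_{w,k}\qquad(wk\in\mathcal T\cup\mathcal C),\qquad N\one^-_\emptyset=\nu c,
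\]
and vanishes on the orthogonal complement of these arguments. Finally, $b=\xi=\one^+_\emptyset$.
\end{defi}

The operator $N/\nu$ maps one orthonormal family onto another. So every tree system belongs to $\mathcal S$.

\begin{lemm}\label{lem:tree}
The free output of a tree system is
\begin{equation}\label{eq:palindrome}
Y^0=\nu\sum_{w\in\mathcal C}m_w\,F(f_w,e_{\ell_w},f_{\bar w},e_1).
\end{equation}
Both Gramians are block diagonal, with $\mathscr Pz_w=\frac{m_w}{2\ell_w}z_w$ and $\mathscr Oz_w=\frac{\rho m_w}{2\ell_w}z_w$. In particular, each $w\in\mathcal C$ contributes a singular value $\sqrt\rho\,m_w/(2\ell_w)$ to $H$.
\end{lemm}

\begin{proof}
Iterating the mild equation and using \eqref{eq:chi} at each step, we find the components of $\Phi\xi$:
\begin{align*}
\text{in }X_w^+:&\quad m_w^{1/2}F(f_w,e^{\bullet A_*}\one),\\
\text{along }z_w:&\quad m_w^{1/2}F(f_w,e_{\ell_w}),\\
\text{in }X_{w'}^-:&\quad\nu\sum_{w=w'kw''\in\mathcal C}(m_wm_{w''})^{1/2}F(f_w,e_{\ell_w},f_{\overline{w''}},e^{\bullet A_*}\chi_k).
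\end{align*}
The component along $c$ is \eqref{eq:palindrome}.

Each list above begins with $f_w$ for a leading word $w\in\mathcal T\cup\mathcal C$. It has at least $|w|+1$ entries, and exactly that many if $w\in\mathcal T$. If two terms are correlated, their lists have equal length and one leading word is a prefix of the other. A proper prefix would lie in $\mathcal T$ and would have the shorter list. So the leading words agree. The leading word and the length of the list determine the block. Hence $\mathscr P$ is block diagonal, with the stated entries.

The process $\Phi'c$ has component $e_1$ along $c$. Its other components are obtained from those displayed by exchanging $+$ and $-$, putting $e_1$ in front of each list, and multiplying by $\nu$. This proves the claim for $\mathscr O=\cov(\Phi'c)$. The vectors $R^*z_w$ are then orthogonal eigenvectors of $H^*H=R^*\mathscr OR$, with the stated singular values.
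\end{proof}

\begin{rem}\label{rem:finite}
The construction uses only orthonormality and the eigenvalue equation of the $f_k$. It works equally with the eigenpairs of $\nu^2\Gamma_\mu$ for another measure $\mu$, provided the letters that occur have nonzero eigenvalues. For a finite code, we may choose $\mu$ finitely supported and so close to $\mu_*$ that the weights of the code words change by at most a factor two. The resulting tree system is finite dimensional.
\end{rem}

\subsection{Lower bounds}

\begin{theo}[Lower bounds]\label{theo:lower}\leavevmode
\begin{enumerate}
\item[(i)] For each $r\ge1$ there is a finite-dimensional $\Sigma\in\mathcal S$ for which $\sigma_{2r}(\mathscr P)$, $\sigma_{2r}(\mathscr O)$ and $\sigma_{2r}(H)$ are $\gtrsim r^{-1/p}$, and for which every $\wt\Sigma\in\mathcal R_r$ satisfies
\[
\|\Delta(H)\|_{\TC}\gtrsim r^{1-1/p},\qquad\|\Delta(Y^0)\|\gtrsim r^{1/2-1/p}.
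\]
\item[(ii)] There are $C=C(\kappa,\nu)$ and a single $\Sigma\in\mathcal S$ for which these bounds, multiplied by $(\log r)^{-C}$, hold for all $r\ge2$.
\end{enumerate}
\end{theo}

\begin{proof}
Consider a tree system with all $\ell_w=1$, whose code contains $2r$ words of weight at least $\varepsilon$. By Lemma \ref{lem:tree}, the three singular values are $\gtrsim\varepsilon$. Since $\rank\wt H\le r$,
\[
\|\Delta(H)\|_{\TC}\ge r\,\sigma_{2r}(H)\gtrsim r\varepsilon .
\]

For $w,w'$ among these $2r$ words, put
\begin{equation}\label{eq:test}
F_{w,w'}:=F(f_w,\phi,f_{\overline{w'}},\phi).
\end{equation}
These processes are orthonormal. Indeed, two different first words differ at a position common to both, because neither is a prefix of the other. If the first words agree and the second words differ, the lists differ in length or in a letter.

By \eqref{eq:palindrome}, $\langle F_{w,w'},Y^0\rangle=\frac\nu2m_w\delta_{ww'}$. For the reduced model, \eqref{eq:product} expresses $\langle F_{w,w'},\wt Y^0\rangle$ as the inner product of two vectors in its state space, one depending only on $w$ and the other only on $w'$. This $2r\times2r$ matrix thus has rank at most $r$. Bessel's inequality and the Eckart--Young theorem give
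\[
\|\Delta(Y^0)\|\ge\tfrac\nu2\,\varepsilon\sqrt r .
\]

For (i), use $\mathcal C_r$ and Remark \ref{rem:finite}. For (ii), write $n\ge1$ in binary with the letters $1$ and $2$, double each letter, and append the letters $1,2$. The resulting words $w_n$ form a code, and $m_{w_n}\gtrsim n^{-C}$. Use the code $\{w_nw:n\ge1,\ w\in\mathcal C_{2^n}\}$, and for a given $r$ take $n=\lceil\log_2r\rceil$.
\end{proof}

Theorems \ref{theo:upper} and \ref{theo:lower} prove \eqref{eq:main}. On the system in (i), a Galerkin model of order at most $r$ has output error $\lesssim r^{1/2-1/p}$, while no model of that order has a trace norm bound below a constant times $r^{1-1/p}$.

\subsection{Balanced truncation}
In finite dimensions, BT as described in \cite[Section 2]{BHRR} retains the Hankel singular values above a positive threshold. Up to a change of coordinates, the reduced model is $(\Pi A,\Pi N,\Pi b,\Pi\xi)$ on the range of $\Pi$, with output functional $\langle c,\cdot\rangle$. Here $\Pi$ is the spectral projection of $\mathscr P\mathscr O$ for the retained values. Equal singular values are kept or discarded together.

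\begin{theo}[Loss of rate under BT]\label{theo:BT}
Let $\kappa=\infty$. For each $r\ge1$ there is a finite-dimensional $\Sigma\in\mathcal S$ such that every balanced truncation of order at most $r$ satisfies $\|\Delta(Y^0)\|\gtrsim r^{-1/(2p)}$.
\end{theo}

\begin{proof}
Take the finite-dimensional tree system of the code $\{1\}\cup\mathcal C_r$. Give rate one to the words of $\mathcal C_r$, and give the one-letter word $1$ the rate
\[
\ell:=2m_1\big/\min_{w\in\mathcal C_r}m_w\lesssim r^{1/p}.
\]
By Lemma \ref{lem:tree}, at least $2r$ Hankel singular values exceed the one that belongs to $z_1$. Hence $\Pi z_1=0$. Since $\Pi$ is block diagonal, $\Pi A$ preserves the blocks, and $\Pi N$ connects only blocks that $N$ connects.

A path from $X^+_\emptyset$ to $\RR c$ passes through some $z_w$ and has $2|w|+1$ steps. Thus, for each $t$, the reduced output $\wt Y^0_t$ is a finite sum of iterated stochastic integrals of order at least five. So are the terms of \eqref{eq:palindrome} with $w\in\mathcal C_r$. The term with $w=1$ has order three, and by orthogonality
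\[
\|\Delta(Y^0)\|\ge\nu m_1\|F(f_1,e_\ell,f_1,e_1)\|=\frac{\nu m_1}{2\sqrt\ell}\gtrsim r^{-1/(2p)}.\qedhere
\]
\end{proof}

On this system, the error of BT exceeds that of the Galerkin model by a factor $\gtrsim r^{(1/p-1)/2}$. We do not determine the exact worst-case rate of BT, and the example says nothing about $\kappa<\infty$.

\section{Optimal control theory}\label{sec:control}

The cost \eqref{eq:J} equals $\|Y^0+\mathbb Lu\|^2+\|u\|^2$. Hence
\begin{equation}\label{eq:LQ}
\begin{split}
u_*&=-(\operatorname{id}+\mathbb L^*\mathbb L)^{-1}\mathbb L^*Y^0,\\
J(u)-J(u_*)&=\|u-u_*\|^2+\|\mathbb L(u-u_*)\|^2 .
\end{split}
\end{equation}

\begin{theo}[Excess cost]\label{theo:control}
Let $r\ge1$.
\begin{enumerate}
\item[(i)] For $\Sigma\in\mathcal S$, the optimal control $\wt u_*$ of the Galerkin model in Theorem \ref{theo:upper} belongs to $\mathcal Y_r$, and $J(\wt u_*)-J(u_*)\lesssim r^{1-2/p}$.
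\item[(ii)] There is a finite-dimensional $\Sigma\in\mathcal S$ such that every $u\in\mathcal Y_r$ satisfies $J(u)-J(u_*)\ge\|u-u_*\|^2\gtrsim r^{1-2/p}$.
\end{enumerate}
\end{theo}

\begin{proof}
(i) The map $(Y^0,\mathbb L)\mapsto u_*$ in \eqref{eq:LQ} is Lipschitz on bounded sets, and $\|Y^0\|$ and $\|\mathbb L\|$ are bounded on $\mathcal S$. Theorem \ref{theo:upper} gives $\|\wt u_*-u_*\|\lesssim r^{1/2-1/p}$, and \eqref{eq:LQ} gives the cost estimate.

That $\wt u_*\in\mathcal Y_r$ is classical \cite{W68}, and we recall the argument. The finite-horizon Riccati matrices of the reduced problem increase with the horizon and are bounded by $\wt{\mathscr O}$. Their limit $Q\ge0$ solves
\[
\wt AQ+Q\wt A+\wt N^*Q\wt N-Q\wt b\otimes Q\wt b+\wt c\otimes\wt c=0 .
\]
For every control and every $\tau>0$, It\^o's formula gives
\[
\E\int_0^\tau(\wt Y_t^2+u_t^2)\dd t+\E\langle\wt Z_\tau,Q\wt Z_\tau\rangle=\langle\wt Z_0,Q\wt Z_0\rangle+\E\int_0^\tau\big(u_t+\langle Q\wt b,\wt Z_t\rangle\big)^2\dd t .
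\]
So the feedback $u=-\langle Q\wt b,\wt Z\rangle$ is square integrable for every initial state, and then so is $\wt Z$. In finite dimensions this means that the closed loop is mean-square exponentially stable. Letting $\tau\to\infty$ shows that the feedback is optimal. It is a free output of the closed loop, so it lies in $\mathcal Y_r$.

(ii) Take the system of Theorem \ref{theo:lower}(i), and change the input vector to $b=c$. Since $Nc=0$ and $Ac=-c$, the control affects only the output coordinate:
\[
\mathrm dY_t=(u_t-Y_t)\dd t+\zeta_t\dd M_t,\qquad Y_0=0,\qquad\zeta:=\nu\langle\one^-_\emptyset,\Phi\xi\rangle .
\]
It\^o's formula gives $2\|Y\|^2=2\langle u,Y\rangle+\|\zeta\|^2$. With $a:=\sqrt2-1$, it follows that $J(u)=a\|\zeta\|^2+\|u+aY\|^2$. Therefore
\[
u_*=-a\,e_{\sqrt2}\star\zeta=-a\nu\sum_{w\in\mathcal C_r}m_wF(f_w,e_1,f_{\bar w},e_{\sqrt2}).
\]
Its coefficients against \eqref{eq:test} are $-a^2\nu m_w\delta_{ww'}$. Those of $u\in\mathcal Y_r$ form a matrix of rank at most $r$. As in Theorem \ref{theo:lower}, $\|u-u_*\|\gtrsim r^{1/2-1/p}$.
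\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Weak noise and nearly critical noise}

\begin{prop}[Size of the exponent]
Fix $\kappa$. Let $d=1$ if $\kappa<\infty$, and $d=2$ if $\kappa=\infty$. Then
\[
\frac1p\sim\frac2d\,\frac{\log(1/\nu)}{\log\log(1/\nu)}\qquad\text{as }\nu\to0 .
\]
If $\kappa\ge3$, then $1/p-1\sim\log9/|\log(1-\rho)|$ as $\rho\to1$.
\end{prop}

\begin{proof}
In this proof, constants depend on $\kappa$ only.

\emph{Weak noise.} As $\nu\to0$ we have $p\to0$ and $2p\log(1/\nu)=\log\Theta(p)$. It therefore suffices to show that $\log\Theta(q)\sim d\log(1/q)$ as $q\to0$.

By \eqref{eq:Gamma}, $\Theta(q)=O(q^{-2})$. For $\kappa<\infty$, formula \eqref{eq:cauchy} with $n$ points in $\Lambda$ gives $\sigma_{n+1}(\Gamma_\mu)\le(\frac{\kappa-1}{\kappa+1})^{2n}$, whence $\Theta(q)=O(q^{-1})$.

Conversely, let $\mu$ be uniform on $l$ points $z_i$, and let $h_i$ be the distance from $e_{z_i}$ to the span of the other $e_{z_j}$. The inverse of the Gram matrix has trace $\sum_ih_i^{-2}$, so $\sigma_l(\Gamma_\mu)\ge l^{-2}\min_ih_i^2$. For $\kappa<\infty$ and equidistant points, \eqref{eq:cauchy} gives $\sigma_l(\Gamma_\mu)\ge e^{-Cl\log l}$, and we take $l=\lfloor1/(q\log(1/q))\rfloor$. For $\kappa=\infty$, take $n=\lceil1/q\rceil$, $l=n^2$ and $z_i=e^{i/n}$ for $1\le i\le l$. Then
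\[
h_i^2\ge\tfrac12e^{-n}\prod_{j\ge1}\tanh^4\Big(\frac j{2n}\Big)\ge e^{-Cn},
\]
because $\log\coth$ is decreasing and integrable on $(0,\infty)$. In both cases $\Theta(q)\ge l\,\sigma_l(\Gamma_\mu)^q\ge l/C'$, as required.

\emph{Nearly critical noise.} Let $q=1-\varepsilon$ and $\Theta_1(q):=2^q\Theta(q)$. We claim that
\begin{equation}\label{eq:nine}
\varepsilon\log\big(\Theta_1(q)-1\big)\to-\log9\qquad\text{as }\varepsilon\to0 .
\end{equation}
Let $\gamma_1\ge\gamma_2\ge\dots$ be the eigenvalues of $2\Gamma_\mu$, and let $y:=\sum_{k\ge2}\gamma_k$. Using $\gamma_1\ge\langle\phi,2\Gamma_\mu\phi\rangle$ and $(\lambda+1)^2\ge8(\lambda-1)$, we get
\[
y\le\int\frac1\lambda\Big(\frac{\lambda-1}{\lambda+1}\Big)^2\dd\mu\le\frac18\int\Big(1-\frac1\lambda\Big)\dd\mu=\frac{1-\gamma_1-y}8 .
\]
Thus $\gamma_1\le1-9y$. With $l=\lceil\varepsilon^{-3}\rceil$, the inequalities of H\"older and Young give
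\[
\sum_k\gamma_k^q\le1-9qy+l^\varepsilon y^q+\sum_{k>l}(2\beta_k)^q\le1+\varepsilon l\,9^{-q/\varepsilon}+O\big(e^{-\varepsilon^{-3/2}/C}\big).
\]
This is the upper bound in \eqref{eq:nine}.

For $\mu=(1-s)\delta_1+s\delta_3$, the two nonzero eigenvalues have sum $1-2s/3$ and product $s(1-s)/12$. Hence $y=s/12+O(s^2)$ and $\gamma_1=1-9y+O(y^2)$. Fix $B>9$ and choose $s$ so that $y=B^{-1/\varepsilon}$. Then
\[
\Theta_1(q)\ge\gamma_1+y^q=1+(B-9)y+O(y^2).
\]
Letting $\varepsilon\to0$ and then $B\to9$ proves \eqref{eq:nine}.

The function $\Theta_1$ is nonincreasing, and it exceeds one just below $q=1$. Thus $\Theta_1(p)=\rho^{-p}$ forces $p\to1$ as $\rho\to1$. Now apply \eqref{eq:nine} with $q=p$, and note that $\rho^{-p}-1\sim1-\rho$.
\end{proof}

\subsection{The heat equation on the line}
The lower bounds do not need a specially designed generator. The next statement applies to $A=\partial_x^2-1$ on $L^2(\RR)$, with $\kappa=\infty$. The noise operator that it provides depends on $r$ and is not a multiplication operator.

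\begin{corr}[Prescribed generator]
Let $A$ be any self-adjoint operator with $\spec(-A)=\Lambda$. The lower bounds of Theorems \ref{theo:lower}(i) and \ref{theo:control}(ii) also hold for systems in $\mathcal S$ with this generator.
\end{corr}

\begin{proof}
Mark the finite-dimensional system of either theorem by the index $1$. Every point of $-\Lambda$ lies in the essential spectrum of $A$. By Weyl's criterion, for each $\delta>0$ there is an isometry $I:X_1\to X$ with range in $D(A)$ and $\|AI-IA_1\|\le\delta$. Put $N=IN_1I^*$ and $(b,\xi,c)=(Ib_1,I\xi_1,Ic_1)$.

By Duhamel's formula, $D_t:=T_tI-Ie^{tA_1}$ has norm at most $\delta te^{-t}$. Corresponding responses to $Ix$ and $x$ satisfy
\[
Z-IZ^{(1)}=\mathbb U\big(Dx*\alpha+D\star N_1Z^{(1)}\big),
\]
so they differ by $\lesssim\delta\|x\|$. Hence $R\to IR_1$ and $WI\to W_1$ in norm as $\delta\to0$. The objects $H$, $Y^0$, $\mathbb L$ and $u_*$ converge in norm as well. Singular values and the distance to $\mathcal Y_r$ are continuous, and $\sigma_{2r}(W)\ge\sigma_{2r}(WI)$. The lower bounds therefore persist for small $\delta$.
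\end{proof}

\subsection{Lower moments}
The cost functionals in \cite{BHRR} also use the weaker norms $\|Y\|_{L^2_tL^q_\omega}^2=\int_0^\infty(\E|Y_t|^q)^{2/q}\dd t$ with $1<q<2$. For Wiener noise, the worst-case error in these norms still decays only algebraically. We do not claim that the following exponent is sharp.

\begin{corr}
Let $M$ be a Wiener process, $1<q<2$, and $p_q:=p(\kappa,\nu\sqrt{q-1})$. There is $C=C(\kappa,\nu,q)$ such that, for each $r\ge1$, some $\Sigma\in\mathcal S$ satisfies
\[
\|\Delta(Y^0)\|_{L^2_tL^q_\omega}\ge C^{-1}r^{1/2-1/p_q}\qquad\text{for all }\wt\Sigma\in\mathcal R_r .
\]
\end{corr}

\begin{proof}
Let $\theta=\sqrt{q-1}$. Nelson's theorem \cite{N73} states that multiplying the $j$-th Wiener chaos by $\theta^j$, for every $j$, is a contraction from $L^q(\Omega)$ to $L^2(\Omega)$. On a free output this operation replaces $N$ by $\theta N$, and that replacement preserves $\mathcal R_r$. Take the system of Theorem \ref{theo:lower}(i) for the noise level $\theta\nu$, and divide its noise operator by $\theta$. Applying the contraction to $\Delta(Y^0)_t$ for each $t$ proves the claim.
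\end{proof}

\end{document}
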